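# Compressive Demodulation at the Multiple-Access Limit with Deterministic Signatures and Arbitrary Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous multi-user detection, a receiver must identify $K$ active users and their delays among $N_\tau$ possibilities from $M$ noisy samples. Chi, Xie and Calderbank gave conditions under which deterministic signatures need $M=O(K\log N_\tau)$ samples. This paper determines the sharp number of samples when the signal-to-noise ratio (SNR) and the dynamic range are bounded. With explicit signatures, a polynomial-time detector that has no channel state information recovers the active set exactly once $M$ exceeds
$$\max\left\{\frac{K\log(N_\tau/K)}{\log(1+\mathsf{SNR}_{\min})},\ \frac{K(\sqrt{\log N_\tau}+\sqrt{\log K})^2}{\mathsf{SNR}_{\min}}\right\}$$
by any fixed factor greater than one. Recovery holds simultaneously for all channel phases and symbols, even those chosen with knowledge of the active set and the noise. The first term cannot be reduced by any signatures, and the second cannot be reduced by incoherent ones. For unequal powers the detector attains the whole multiple-access region, provided the weakest user meets the energy requirement expressed by the second term. Unmodified Gabor frames and Kerdock codes attain the successive cancellation region.

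## I. Introduction

A random access receiver hears a few of $N$ possible users at once. Each arrives with an unknown gain and an unknown delay of at most $\tau$ chips. The received vector is therefore a noisy combination of $K$ columns of an $M\times N_\tau$ matrix, where $N_\tau=N(\tau+1)$.

Chi, Xie and Calderbank [1] study matching pursuit for this problem with deterministic matrices of small coherence $\mu$. Their coherent guarantee [1, Theorem 1] requires $K\mu^2\log N_\tau\le 1/800$, which by the Welch bound essentially forces $M\ge800K\log N_\tau$. Their noncoherent guarantee [1, Theorem 3] requires $M\ge21632K\log N_\tau$. Neither requirement relaxes as the SNR grows. Both theorems also require $M>8K\log N_\tau/\mathsf{SNR}_{\min}$. We ask how many samples are really needed.

### A. Main Contributions

First, we give a guarantee for every tight frame that meets three coherence conditions (Theorem 1). Suppose each user has a signal-to-interference-plus-noise ratio slightly above $\log(N_\tau/K)$, where only users of equal or lower power count as interference. Then all but $o(K)$ users are found. Detection is exact if the weakest user also has the energy that it would need with orthogonal signatures.

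Second, we construct explicit signatures for which the first condition can be replaced by the inequalities of the Gaussian multiple-access channel (Theorem 2). These inequalities are necessary for every matrix and every detector (Theorem 3).

Third, both guarantees are uniform over all phases, so they include on-off signaling as in RFID. Neither random symbols nor an average coherence condition is needed.

Two difficulties arise because the matrix is deterministic. Adversarial phases can make the interference far from Gaussian, and false alarms can form linearly dependent sets. We show that the interference has Gaussian tails after removing a vector of negligible energy, and that dependent false alarms can be removed spectrally.

### B. Relationship to Prior Work

For deterministic matrices and random supports, the results of [2]–[6] give orders of growth, under assumptions such as random signs, small average coherence or decaying coefficients. Chen et al. [7] recently proved the Gaussian phase transition of basis pursuit under an $\ell_4$ condition related to ours. Their setting is noiseless, with proportional dimensions and random phases.

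Information-theoretic limits have been obtained with random signatures and exhaustive search [8]–[10]. The multiple-access interpretation is developed by Jin, Kim and Rao [8]. The closest efficient detector is that of Fletcher, Rangan and Goyal [11]. With Gaussian signatures, a known power order and shaped powers, it uses about $K(\sqrt{\log N}+\sqrt{\log K})^2/\log(1+\mathsf{SNR})$ samples. The energy threshold for orthogonal designs is studied in [12].

Sparse superposition codes reach capacity efficiently with Gaussian dictionaries and known coefficients [13], [14]. The survey [15] lists the analysis of Hadamard and Fourier dictionaries as open. To our knowledge, the limits above have not been attained before with deterministic signatures and unknown gains.

We borrow several ideas:

- Spatial coupling and its summation argument come from [14], [16], [17]. Following it with a cleanup stage is the strategy of [18].
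- The scalar nonlinearity is firm thresholding [19].
- The cleanup uses the perceptron argument [20] and spectral filtering from robust statistics [21].
- Lemma 1 uses decoupling as in [2], and Lemma 3 uses Maurey's method as in [22].
- Lemma 2 bounds the effect of an adaptive choice by its entropy, in the spirit of [23].

### C. Organization and Notation

Sections II and III give the model and the class of matrices. Section IV states the algorithms and guarantees, which are proved in Section V. Section VI constructs signatures, and Section VII concludes. Three lemmas are proved in the Appendix.

Logarithms are natural, $^*$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. Put
$$L=\log N_\tau,\qquad p=K/N_\tau,\qquad \ell=\log(1/p).$$
For a matrix $X$ with unit columns $x_j$, let $H=X^*X-I$ and $\|a\|_X^2=\|a\|^2+\|Xa\|^2$. We write $X_T$ for a column submatrix and $H_T$ for a principal submatrix. Constants $C$ depend only on fixed parameters. "With high probability" (w.h.p.) means with probability tending to one.

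## II. System Model

We use the discrete model of [1]:
$$y=Xz+w,\qquad X\in\mathbb C^{M\times N_\tau},\qquad w\sim\mathcal{CN}(0,\sigma^2I).$$
There is one unit column for each pair of a user and a delay. The $K\le N/2$ active users are drawn uniformly without replacement and have independent uniform delays, all independently of $w$. Their columns, in the order drawn, are $J_1,\dots,J_K$, and $S=\{J_1,\dots,J_K\}$.

The power profile is an arbitrary deterministic list $|r|_{(1)}\ge\dots\ge|r|_{(K)}=|r|_{\min}$. The vector $z$ vanishes outside $S$, and
$$z_{J_k}=|r|_{(k)}e^{i\phi_k}.$$
The phase $\phi_k$ combines the channel phase and the transmitted symbol. It may depend on $J=(J_k)$ and on $w$. As in [1], $\mathsf{SNR}_{\min}=K|r|_{\min}^2/(M\sigma^2)$.

Throughout, $N_\tau\to\infty$ and
$$\frac{\log K}{L}\to\kappa\in(0,1),\qquad \beta:=\frac{K\ell}{M}\in[\beta_-,\beta_+],\qquad |r|_{(1)}^2\le\bar u\,\sigma^2\ell, \tag{1}$$
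where $\beta_-,\beta_+,\bar u$ are arbitrary positive constants. This is the regime $M\asymp K\log N_\tau$ with bounded SNR.

## III. Banded Measurement Matrices

Fix positive integers $G$ and $W$, and let $B=G+W-1$. Split the rows into $B$ bands of $q=M/B$ rows each. A superscript $b$ denotes restriction to band $b$. Split the columns into $G$ groups $X_1,\dots,X_G$, each of size $(1+o(1))N_\tau/G$.

We call $X$ *banded* if every column of group $g$ has $\|x_j^b\|^2=1/W$ for $b\in\mathcal B_g=\{g,\dots,g+W-1\}$ and vanishes in the other bands. When $G=W=1$ this is no restriction.

Let $X^{(2)}$ have columns $x_j\otimes x_j$, and define
$$\mu=\max_{i\ne j}\sum_b|(x_i^b)^*x_j^b|,\qquad \mu_4^4=\max_i\frac1{N_\tau}\sum_j|H_{ij}|^4,\qquad \nu_2=\frac{\|X^{(2)}\|^2}{N_\tau}.$$

**Definition 1.** A banded matrix is *admissible* if it is asymptotically tight, meaning that $\|X_g\|^2\le(1+o(1))N_\tau/(GWq)$ for every $g$, and if
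$$\mu\le M^{-1/3},\qquad \mu_4=O(M^{-1/2}),\qquad M^2\mu^2\nu_2L^2\to0. \tag{2}$$

The last condition excludes real matrices, which use only half of the available dimensions when the gains are real. With $\alpha=\beta B/G$, tightness gives
$$p\|X_g\|^2\le\frac{\alpha+o(1)}{W\ell},\qquad p\|X\|^2=O(1/L). \tag{3}$$

## IV. Detection Algorithms

### A. Cancellation and Cleanup

In the algorithms and their analysis, we rescale so that $\sigma^2=1/\ell$. Fix a small constant $\varepsilon\le\min\{1,4/(\alpha\bar u)\}$ and put $\lambda=\varepsilon/4$. For $t>0$, define on $\mathbb C$
$$\Psi_t(a)=\int_0^{|a|}\max\Big\{x,\ t+\frac{\varepsilon x}{1+\varepsilon}\Big\}dx,\qquad \eta_t(s)=\frac{s}{|s|}\min\Big\{|s|,\ \frac{1+\varepsilon}{\varepsilon}(|s|-t)_+\Big\},$$
and let $\eta_\infty=0$. Then $\eta_t(s)=0$ for $|s|\le t$, and $\eta_t(s)=s$ for $|s|\ge(1+\varepsilon)t$. Moreover $s\in\partial\Psi_t(\eta_t(s))$, and $\Psi_t-\lambda|\cdot|^2$ is convex.

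**Algorithm 1 (Regularized cancellation).** Start with $\hat z=0$ and make a constant number $k_0$ of the following passes.

1. Estimate the interference level in each band by
$$v_b=\varepsilon\left\lceil \frac{\ell\|(y-X\hat z)^b\|^2}{\varepsilon q}\right\rceil+\varepsilon .$$
2. Let $D$ be the diagonal matrix equal to $1/v_b$ on band $b$. Set
$$d_j=x_j^*Dx_j,\qquad f_j=\frac{Dx_j}{d_j},\qquad t_j=\frac{1+\varepsilon}{\sqrt{d_j}},\qquad \tilde z_j=\hat z_j+f_j^*(y-X\hat z).$$
3. Replace $\hat z$ by the minimizer over $a$ of
$$\frac\lambda2\|D^{1/2}Xa\|^2+\sum_jd_j\Big(\Psi_{t_j}(a_j)-\frac\lambda2|a_j|^2-\Re(\tilde z_j^*a_j)\Big).$$

Output $T_0=\{j:|\hat z_j|>1/2\}$.

The numbers $d_j$ and $t_j$ depend only on the group $g$ of $j$, so we also write $d_g$ and $t_g$.

The second stage uses a small constant $\delta\le1/2$ and the slack $\varepsilon_0$ from the theorems below. Put $\gamma=\varepsilon_0\sigma\sqrt L/4$ and $t_*=\sigma\sqrt L+2\gamma$.

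To *filter* a set $T$, give each index a counter equal to zero. While $\|H_T\|>\delta$, take a unit eigenvector $a$ of $H_T$ whose eigenvalue has largest modulus. Add $|a_j|^2$ to counter $j$, and delete every index whose counter has reached one. Counters stay below two, so there are at most $2|T|$ iterations.

**Algorithm 2 (Cleanup).** Filter $T_0$ to obtain $T$. Repeat the following $\lceil\log_2K\rceil+1$ times, and then output $T$.

1. *Add.* Set $v=y-X_TX_T^\dagger y$. While some $j\notin T$ has $|x_j^*v|>t_*$, add $j$ to $T$ and subtract $\gamma\,(x_j^*v/|x_j^*v|)\,x_j$ from $v$.
2. *Filter* $T$.
3. *Prune.* Keep the indices $j\in T$ with $|(X_T^\dagger y)_j|>t_*$.

The detector uses only $X$, $K$, $\sigma$ and fixed constants. It knows neither the gains nor the power profile. It takes polynomially many standard linear algebra operations. In particular, the program in Algorithm 1 is strongly convex with polynomial condition number, and inverse polynomial accuracy suffices in the proof.

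### B. Performance Guarantees

Fix $\varepsilon_0>0$. The successive cancellation, multiple-access and energy conditions are, respectively,
$$|r|_{(k)}^2\ge(1+\varepsilon_0)\Big(\sigma^2+\frac1M\sum_{i\ge k}|r|_{(i)}^2\Big)\log\frac{N_\tau}K,\qquad 1\le k\le K, \tag{4}$$
$$M\log\Big(1+\frac1{M\sigma^2}\sum_{i\ge k}|r|_{(i)}^2\Big)\ge(1+\varepsilon_0)(K-k+1)\log\frac{N_\tau}K,\qquad 1\le k\le K, \tag{5}$$
$$|r|_{\min}\ge(1+\varepsilon_0)\,\sigma\big(\sqrt{\log N_\tau}+\sqrt{\log K}\big). \tag{6}$$
The constants $\varepsilon,k_0,\delta,G,W$ below depend only on $\varepsilon_0$ and the constants in (1).

**Theorem 1.** *Let $X$ be admissible with $G=W=1$, and assume (4). For suitable $\varepsilon,k_0,\delta$, the following hold.*

*(a) Algorithm 1 satisfies $\sup_\phi|T_0\triangle S|=o_P(K)$.*

*(b) If (6) also holds, then*
$$\Pr\{\text{Algorithm 2 outputs }S\text{ for every }\phi\}\to1 .$$
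*Given the channel gains of the detected users, quadrant decisions on $X_S^\dagger y$ also recover all QPSK symbols w.h.p.*

**Theorem 2.** *There are constants $G,W$ such that, for every admissible $X$ with these parameters, both conclusions of Theorem 1 hold with (5) in place of (4).*

**Theorem 3.** *(a) Let $X$ be any matrix with unit columns. Suppose that for some $k$,*
$$(K-k+1)\ell\ge(1+\varepsilon_0)M\log\Big(1+\frac1{M\sigma^2}\sum_{i\ge k}|r|_{(i)}^2\Big).$$
*Then, for independent uniform QPSK symbols, every detector has $\Pr\{\hat S\ne S\}\ge\varepsilon_0/(1+\varepsilon_0)-o(1)$.*

*(b) Let $X$ have unit columns and coherence tending to zero. Suppose all nonzero entries of $z$ equal a known number $0<r\le(1-\varepsilon_0)\sigma(\sqrt L+\sqrt{\log K})$. Then every detector has $\Pr\{\hat S\ne S\}\to1$.*

By concavity, $\log(1+x\,\mathsf{SNR}_{\min})\ge x\log(1+\mathsf{SNR}_{\min})$ for $0\le x\le1$. Together with the construction in Section VI-B, this gives a bound in terms of the weakest user alone.

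**Corollary 4.** *Assume (1) and $\tau=o(M)$. Explicit signatures allow exact polynomial-time detection, w.h.p. simultaneously for all phases, whenever*
$$M\ge(1+\varepsilon_0)\max\left\{\frac{K\log(N_\tau/K)}{\log(1+\mathsf{SNR}_{\min})},\ \frac{K(\sqrt{\log N_\tau}+\sqrt{\log K})^2}{\mathsf{SNR}_{\min}}\right\}.$$
*For equal powers, even with known gains, the first term is asymptotically necessary for all signatures. The second is asymptotically necessary for all signatures of vanishing coherence.*

For the frames of Theorem 1, condition (4) holds for every profile once $M\ge(1+\varepsilon_0)(1+1/\mathsf{SNR}_{\min})K\ell$. With geometrically spaced powers it can be met at any prescribed load $\beta$.

## V. Proofs of Main Theorems

### A. Preparations

Let $X$ be admissible. Write $H^b$ for the Gram matrix of $X^b$ with its diagonal removed, so that $H=\sum_bH^b$.

**Lemma 1.** *For each fixed $\varepsilon_1>0$, with probability $1-N_\tau^{-\omega(1)}$,*
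$$\max_b\|H_S^b\|\le\varepsilon_1,\qquad \max_i\sum_{j\in S}|H_{ij}|^4\le CK/M^2 .$$

Put $u_k=|r|_{(k)}^2\le\bar u$, and define
$$F(\theta)=\frac1K\#\{k:u_k\le\theta\},\qquad E(\theta)=\frac1K\sum_{u_k\le\theta}u_k,\qquad \bar E(t)=\frac1K\sum_k\big(\sqrt{u_k}-\eta_t(\sqrt{u_k})\big)^2 .$$
Then $\bar E(t)\le E((1+\varepsilon)^2t^2)$. For thresholds $t^-\in(0,\infty]^G$, let
$$\bar v_b(t^-)=1+\frac\alpha W\sum_{g:\,b\in\mathcal B_g}\bar E(t_g^-).$$
Call $(t^-,v)$ *valid* if $\bar v_b(t^-)\le v_b\le\bar v_b(t^-)+3\varepsilon$ for all $b$. For such a pair, form $D,f_j,t_j$ from $v$ as in Algorithm 1. Applying thresholds coordinatewise, put
$$z^-=\eta_{t^-}(z),\qquad z^+=\eta_t(z),\qquad c=z-z^--\lambda z^+ .$$
For $x\in\mathbb C^M$, define
$$\mathcal D(x)=\inf_{\Delta\in\mathbb C^M}\Big\{\|\Delta\|+\Big(\sum_{j\notin S}\big(|f_j^*(x-\Delta)|-t_j\big)_+^2\Big)^{1/2}\Big\}.$$
This function is 1-Lipschitz, and $\mathcal D(x)\le\|x\|$. The next lemma supplies both the sharp constant and the uniformity in the phases.

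**Lemma 2.** *For every deterministic sequence of valid pairs, $\sup_\phi\mathcal D(w+Xc)=o_P(\sqrt K)$.*

The last lemma says that a small set of false alarms, however it is chosen, disturbs far fewer true users.

**Lemma 3.** *Fix $A\ge1$, $\varepsilon_1>0$ and a sequence $\bar s=o(K)$. W.h.p. the following holds for all integers $1\le s\le\bar s$. Suppose the supports of $a^1,\dots,a^n$ together contain at most $As$ indices outside $S$, and $\sum_i\|a^i\|_X^2\le As$. Then*
$$\#\Big\{j\in S:\sum_i|(Ha^i)_j|^2\ge1\Big\}\le\varepsilon_1s .$$

### B. Analysis of Algorithm 1

We show by induction that, after a pass with thresholds $t$,
$$\|\hat z-\eta_t(z)\|_X=o_P(\sqrt K)\quad\text{uniformly in }\phi. \tag{7}$$
This holds initially with $t=\infty$. The estimates $v_b$ will lie in a bounded part of $\varepsilon\mathbb Z$. Only boundedly many pairs $(t^-,v)$ can therefore occur, and a union bound lets us treat them as deterministic.

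Let $t^-$ be the previous thresholds and let $e=\hat z-z^-$.

*The pair is valid.* By Lemma 1 and the law of large numbers for the groups of the $J_k$,
$$\|X^b(z-z^-)\|^2=\frac K{GW}\sum_{g:\,b\in\mathcal B_g}\bar E(t_g^-)+o_P(K).$$
The cross term with $w^b$ is at most $C\sqrt K\|(X_S^b)^*w^b\|=O_P(K/\sqrt\ell)$. Also $\ell\|w^b\|^2/q\to1$ in probability, and $\|Xe\|^2=o_P(K)$. Hence
$$\ell\|(y-X\hat z)^b\|^2/q=\bar v_b(t^-)+o_P(1)$$
uniformly in $\phi$. Thus $(t^-,v)$ is valid w.h.p.

*The error remains small.* Choose $\Delta$ nearly attaining $\mathcal D(w+Xc)$, and let
$$\xi_j=f_j^*(w+Xc-\Delta)-c_j .$$
For $j\in S$ put $h_j=\xi_j$. For $j\notin S$, let $h_j$ be $\xi_j$ minus its projection onto the disc of radius $t_j$. In both cases,
$$z_j+\xi_j-h_j\in\partial\Psi_{t_j}(z_j^+). \tag{8}$$
Lemma 2 gives $\|\Delta\|+\|h_{S^c}\|=o_P(\sqrt K)$. For $j\in S$,
$$h_j=f_j^*w+d_j^{-1}\sum_bv_b^{-1}(H^bc)_j-f_j^*\Delta .$$
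The first term has norm $O_P(\sqrt{K/\ell})$ over $S$. By Lemma 1 the other two have norm $o_P(\sqrt K)$. So $\|h\|=o_P(\sqrt K)$.

Write the new estimate as $a=z^++e'$. Its optimality condition is $\tilde z_j-\lambda f_j^*Xa+\lambda a_j\in\partial\Psi_{t_j}(a_j)$, that is,
$$z_j+\xi_j+e_j+\lambda e_j'+f_j^*(\Delta-Xe-\lambda Xe')\in\partial\Psi_{t_j}(a_j). \tag{9}$$
Since $\partial\Psi_t$ is $2\lambda$-strongly monotone, (8) and (9) give
$$2\lambda|e_j'|^2\le\Re\Big[(e_j')^*\big(h_j+e_j+\lambda e_j'+f_j^*(\Delta-Xe-\lambda Xe')\big)\Big].$$
Multiply by $d_j$ and sum, using $d_jf_j=Dx_j$ and $D\preceq I$:
$$\lambda\sum_jd_j|e_j'|^2+\lambda\|D^{1/2}Xe'\|^2\le\|e'\|(\|h\|+\|e\|)+\|Xe'\|(\|\Delta\|+\|Xe\|).$$
As $D\succeq I/C$, we obtain $\|e'\|_X\le C(\|e\|_X+\|h\|+\|\Delta\|)$. This proves (7).

*The thresholds fall.* Put
$$\theta_g=(1+\varepsilon)^2t_g^2,\qquad \Phi_b(\theta)=1+\frac\alpha W\sum_{g:\,b\in\mathcal B_g}E(\theta_g).$$
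In the next pass, $v_b$ is a multiple of $\varepsilon$ not exceeding $\Phi_b(\theta)+3\varepsilon$, and the new $\theta_g$ is $(1+\varepsilon)^4/d_g$.

Consider the deterministic recursion that starts at $\theta=\infty$ and always takes the largest such multiple. By monotonicity it majorizes the algorithm and is nonincreasing. Its values $v_b$ lie in $[1,1+\alpha\bar u+3\varepsilon]\cap\varepsilon\mathbb Z$, so it is stationary after any $k_0\ge B(\alpha\bar u+3)/\varepsilon+2$ passes. With $\chi=(1+\varepsilon)^7$, its final value $\theta^\star$ satisfies
$$\theta_g^\star\le\chi\Big(\frac1W\sum_{b\in\mathcal B_g}\frac1{\Phi_b(\theta^\star)}\Big)^{-1}. \tag{10}$$

It now suffices to prove that $\theta_g^\star<u_K$ for every $g$. The last pass then has $\eta_t(z)=z$, and $u_K>\theta_g^\star>1$. So (7) gives $|T_0\triangle S|\le4\|\hat z-z\|^2=o_P(K)$ uniformly in $\phi$.

### C. Proof of Theorem 1(a)

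Choose $\varepsilon$ so that $\chi<1+\varepsilon_0$. Here (10) reads $\theta^\star\le\chi(1+\beta E(\theta^\star))$. If $\theta^\star\ge u_K$, let $k$ be the smallest index with $u_k\le\theta^\star$. Then (4) gives
$$\theta^\star\ge u_k\ge(1+\varepsilon_0)(1+\beta E(\theta^\star)),$$
a contradiction. ∎

### D. Proof of Theorem 2(a)

Choose $W$ large, then $G$ large, and then $\varepsilon$ small, so that
$$(1+\alpha\bar u/W)\,\chi\,B/G<1+\varepsilon_0. \tag{11}$$
Extend the right side of (10) to all groups $g\ge1$, and iterate this map from $\theta=\infty$. The map is monotone, and the extra groups only increase $\Phi_b$. The iterates therefore decrease and majorize $\theta^\star$. Each iterate is nondecreasing in $g$. Since $E$ is right-continuous, the limit $\theta$ is a fixed point.

Write $E_g=E(\theta_g)$ and $F_g=F(\theta_g)$, with both equal to zero for $g\le0$. These sequences are eventually constant, with values $E_\infty$ and $F_\infty$. With $\Phi_b=\Phi_b(\theta)$ we have $\Phi_0=1$ and
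$$0\le\Phi_b-\Phi_{b-1}=\frac\alpha W\sum_{g=b-W+1}^b(E_g-E_{g-1})\le\frac{\alpha\bar u}W .$$
Consequently,
$$\begin{aligned}\log(1+\alpha E_\infty)&=\sum_{b\ge1}\log\frac{\Phi_b}{\Phi_{b-1}}\le\Big(1+\frac{\alpha\bar u}W\Big)\sum_{b\ge1}\frac{\Phi_b-\Phi_{b-1}}{\Phi_b}\\&=\Big(1+\frac{\alpha\bar u}W\Big)\alpha\chi\sum_{g\ge1}\frac{E_g-E_{g-1}}{\theta_g}\le\Big(1+\frac{\alpha\bar u}W\Big)\alpha\chi F_\infty .\end{aligned}$$
The second line uses the fixed point equation and then $E_g-E_{g-1}\le\theta_g(F_g-F_{g-1})$.

On the other hand, $\alpha\ge\beta$, so (5) gives $\log(1+\alpha E_\infty)\ge(1+\varepsilon_0)\beta F_\infty$. By (11) this forces $F_\infty=0$. Hence $\theta_g^\star\le\theta_g<u_K$ for every $g$. ∎

### E. Proof of Theorems 1(b) and 2(b)

Let $z^\circ=X_S^\dagger y$, extended by zeros, and let $w^\circ=y-Xz^\circ$. Neither $z^\circ-z$ nor $w^\circ$ depends on $\phi$. Lemma 1 and Gaussian union bounds show that w.h.p.
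$$\|z^\circ-z\|_\infty\le(1+\varepsilon_0)\sigma\sqrt{\log K},\qquad \|X^*w^\circ\|_\infty\le t_*-\gamma .$$
Also $X_S^*w^\circ=0$. By (1) and (6), $t_*+\gamma\le|z_j^\circ|\le C$ on $S$.

By part (a), there is a deterministic $\bar s=o(K)$ such that w.h.p. $|T_0\triangle S|\le\bar s/2$ for all $\phi$. We also assume $\|H_S\|\le\delta/2$ and the event of Lemma 3, with constants $A$ and $\varepsilon_1\le1$ chosen below. The rest of the proof is deterministic.

*Least squares.* If $\|H_T\|\le\delta$, then
$$X_T^\dagger y=z_T^\circ+X_T^*w^\circ+\rho,\qquad \rho=\big((I+H_T)^{-1}-I\big)X_T^*w^\circ+X_T^\dagger X_{S\setminus T}z_{S\setminus T}^\circ .$$
Since $\|X_T^*w^\circ\|^2\le t_*^2|T\setminus S|$, we have
$$\|\rho\|^2\le C\big(\delta^2|T\setminus S|+|S\setminus T|\big), \tag{12}$$
where $C$ does not depend on $\delta$.

*Filtering.* Suppose the filter receives at most $C_1s$ false indices, where $1\le s\le\bar s$. Let $(\omega,a)$ be an eigenpair that it uses. Then $|\omega|=\|H_T\|>\delta$, and the eigenvalue equation on $S\cap T$ gives
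$$(|\omega|-\delta/2)\|a_S\|\le|\omega|\,\|a_{S^c}\| .$$
Hence $\|a_{S^c}\|^2\ge1/5$. Counters stay below two, so there are at most $10C_1s$ iterations.

Each vector $a/\omega$ has $\|a/\omega\|_X^2=(2+\omega)/\omega^2\le3/\delta^2$, and $(Ha/\omega)_j=a_j$ on the current set. For a deleted index, the squares $|a_j|^2$ sum to at least one. Lemma 3, applied to the vectors $a/\omega$, shows that at most $\varepsilon_1s$ true indices are deleted.

In particular, the initial filtering leaves $|T\triangle S|\le\bar s$. Now suppose that a round starts with $\|H_T\|\le\delta$ and $1\le s=|T\triangle S|\le\bar s$.

*Adding.* Let $e=X_T^\dagger y-z^\circ$, again extending by zeros. The least squares identity and (12) give $\|e\|_X^2\le Cs$. Let $a$ collect the coefficients subtracted during the add step, so that $v=w^\circ-X(e+a)$.

Whenever $j$ is added, $|x_j^*v|>t_*$ and $|x_j^*w^\circ|\le t_*-\gamma$. Therefore $\|v-w^\circ\|^2$ falls by at least $2\gamma^2-\gamma^2=\gamma^2$. At the end of the step,
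$$|T\setminus S|\le C_1s,\qquad \|e+a\|_X^2\le C_1s,$$
where $C_1\ge1$ does not depend on $\delta$.

If $j\in S$ is still missing, then $x_j^*v=z_j^\circ-(H(e+a))_j$ has modulus at most $t_*$. Thus $|(H(e+a))_j|\ge\gamma$. By Lemma 3, applied to $(e+a)/\gamma$, at most $\varepsilon_1s$ true indices are missing. After filtering, at most $2\varepsilon_1s$ are missing.

*Pruning.* An index of $T$ is misclassified only if $|\rho_j|\ge\gamma$. By (12), the number of errors after pruning is at most
$$2\varepsilon_1s+C\gamma^{-2}(\delta^2C_1+2\varepsilon_1)s .$$
Here $\gamma\ge\varepsilon_0/4$. Choose $\delta$ and $\varepsilon_1$ so that this bound is at most $s/2$. Then choose $A$ large enough for both uses of Lemma 3.

Pruning preserves $\|H_T\|\le\delta$, so every round halves the error. If $T=S$, none of the three steps changes $T$. The output is therefore $S$.

Finally, $|z_j^\circ-z_j|\le|r|_{\min}/2<|z_j|/\sqrt2$, so all quadrant decisions are correct. ∎

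### F. Proof of Theorem 3

(a) Put $n=K-k+1$, and reveal the columns and coefficients of the $k-1$ strongest users. The remaining support is uniform on
$$\binom{N-K+n}{n}(\tau+1)^n\ge\Big(\frac{N_\tau}{2K}\Big)^n$$
possibilities. The symbols are independent and centered, so the remaining signal has mean energy $\sum_{i\ge k}|r|_{(i)}^2$. By the Gaussian maximum entropy bound and the hypothesis, its conditional mutual information with $y$ is at most $n\ell/(1+\varepsilon_0)$. Fano's inequality gives
$$\Pr\{\hat S\ne S\}\ge1-\frac{n\ell/(1+\varepsilon_0)+\log2}{n(\ell-\log2)} .$$

(b) The support is uniform, so the minimum distance detector is optimal. Let $\mu$ be the ordinary coherence. The variables $\Re(x_j^*w)$ have variance $\sigma^2/2$ and correlations at most $\mu\to0$. Compare them with equicorrelated Gaussians by Slepian's inequality. W.h.p. there are $i\in S$ and a column $j$ of an inactive user such that
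$$\Re(x_i^*w)\le-(1-o(1))\sigma\sqrt{\log K},\qquad \Re(x_j^*w)\ge(1-o(1))\sigma\sqrt L .$$
Replacing $i$ by $j$ changes the squared residual by at most
$$2r\big(r(1+\mu)+\Re(x_i^*w)-\Re(x_j^*w)\big)<0 .$$
The optimal detector therefore fails w.h.p. ∎

## VI. Deterministic Signature Waveforms

We use two published facts.

- A complete set $\{a_j\}$ of mutually unbiased bases is a projective 2-design [25]. Equivalently, $\sum_j(a_j\otimes a_j)(a_j\otimes a_j)^*$ is twice the projection onto symmetric tensors.
- Weil's bound [26, Theorem 5.38] states that $|\sum_{x\in\mathbb F_q}e^{2\pi if(x)/q}|\le(n-1)\sqrt q$ when $q$ is prime and $f$ has degree $1\le n<q$.

### A. Gabor Frames and Kerdock Codes

The Alltop Gabor frame of prime length $P\ge5$ and the Kerdock frame of length $P=2^m$ are used in [1]. Each consists of $P$ orthonormal bases that form a complete mutually unbiased set together with the standard basis.

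**Proposition 1.** *Keep $N_\tau=(1-o(1))P^2$ columns and $M\ge P^{\Omega(1)}$ rows of either frame, and normalize the columns. With $G=W=1$, the result is admissible if $M=P$. It is admissible w.h.p. if the rows are chosen uniformly at random.*

*Proof.* Normalization multiplies the matrix by $\sqrt{P/M}$. Hence $\|X\|^2\le P^2/M$ and $\|X^{(2)}\|^2\le2P^2/M^2$. Testing $X^{(2)}$ against $x_i\otimes x_i$ gives $\mu_4^4\le\nu_2=O(M^{-2})$.

If all rows are kept, then $\mu\le P^{-1/2}$. For random rows, Hoeffding's inequality and a union bound give $\mu=O(\sqrt{\log P/M})$ w.h.p., as in [1]. Both cases satisfy (2). ∎

### B. Coupled Polynomial Phase Signatures

Let $M=Bq$ with $q$ prime. By the prime number theorem, any large $M$ can be reduced to this form at a relative cost of $o(1)$. Assume $\tau=o(M)$, fix an integer $n>1/\kappa$, and put
$$m=\Big\lceil\frac{N}{GW\lfloor q/(\tau+1)\rfloor}\Big\rceil=(1+o(1))\frac{N_\tau}{GWq}.$$
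List the polynomials $f(x)=f_2x^2+\dots+f_nx^n$ over $\mathbb F_q$, with $f_2$ varying fastest. Give each pair $(g,h)\in\{1,\dots,G\}\times\mathbb Z_W$ its own run of $m$ consecutive polynomials. The choice of $n$ ensures that there are enough.

Divide the users as evenly as possible among the pairs. Within a pair, give each user a distinct label $(f,a)$, where $f$ belongs to the run and $0\le a<\lfloor q/(\tau+1)\rfloor$. At delay $d$, the user's column has entries
$$\frac{\mathbf 1\{b\in\mathcal B_g\}}{\sqrt{Wq}}\;e^{2\pi ibh/W}\;e^{2\pi i\left(f(x)+(a(\tau+1)+d)x\right)/q},\qquad 1\le b\le B,\quad x\in\mathbb F_q .$$
To realize this matrix, transmit each band in its own time slot with a cyclic prefix. The receiver discards the prefixes and takes a DFT of each slot, which turns the delay into the displayed modulation.

**Proposition 2.** *This matrix is admissible.*

*Proof.* Apart from the factor $(W^{-1/2}e^{2\pi ibh/W})_{b\in\mathcal B_g}$, the columns with a given $f$ belong to one orthonormal basis of $\mathbb C^q$. These factors are orthonormal as $h$ varies. Hence $\|X_g\|^2\le m$, which is asymptotic tightness. Weil's bound gives $\mu_4\le\mu\le(n-1)/\sqrt q$.

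Fix $f_3,\dots,f_n$ and vary the linear and quadratic coefficients. The resulting $q^2$ vectors form a complete mutually unbiased set with the standard basis. Each run meets at most $m/q+2$ such families, so $\|X^{(2)}\|^2\le2GW(m/q+2)$. Therefore
$$M^2\mu^2\nu_2L^2=O\big((M^{-1}+M/N_\tau)L^2\big)\to0 .\qquad∎$$

## VII. Conclusions

In the regime (1), explicit signatures and a polynomial-time noncoherent detector attain the multiple-access limit, and adversarial phases cost nothing to first order. Exact detection requires in addition only the energy needed with orthogonal signatures.

The results are asymptotic, and the proofs give slow convergence. They use a new detector and assume a bounded dynamic range, so they do not contain the finite-length statements of [1] for arbitrary profiles. We leave open whether uncoupled Gabor and Kerdock frames attain (5) under optimal detection.

## Appendix

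### A. Proof of Lemma 1

We use the matrix Chernoff inequality [24, Theorem 1.1]. If $Y_i$ are independent positive semidefinite $n\times n$ matrices with $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i\|\le m$, then
$$\Pr\Big\{\Big\|\sum_iY_i\Big\|\ge x\Big\}\le n(em/x)^{x/R}. \tag{13}$$

Let users be active independently with probability $K/N$. Exactly $K$ are then active with probability at least $1/(N+1)$, so it suffices to work in this model. The fourth moment bound follows from the scalar case of (13), with $m=CK/M^2$, $x=e^2m$ and $R=M^{-4/3}$.

Fix a band. Split the users into two classes by fair coins, and let $S'$ and $S''$ be the active columns of the two classes. Averaging over the split gives
$$\|H_S^b\|\le2\,\mathbb E_{\rm split}\|H_{S',S''}^b\| .$$
The last norm never exceeds $N_\tau$. By Markov's inequality, it suffices to show, uniformly over fixed splits, that it exceeds any fixed positive constant with probability $N_\tau^{-\omega(1)}$.

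Apply (3) and (13) twice. With probability $1-N_\tau^{-\omega(1)}$, both of the following hold.

- Taking $R=1$, we get $\|X_{S''}^b\|^2\le L/\sqrt{\log L}$.
- Taking $R=\mu^2$, we get $\|a_j\|^2\le C/L$ for every column $j$ of the first class, where $a_j=(X_{S''}^b)^*x_j^b$.

Condition on such an $S''$. Then $\|H_{S',S''}^b\|^2=\|\sum_{j\in S'}a_ja_j^*\|$, and the sum has independent contributions from different users. Its mean has norm at most $p\|X\|^2\|X_{S''}^b\|^2=o(1)$. For fixed $x>0$, (13) with $R=C/L$ gives the bound $N_\tau\,(o(1))^{xL/C}=N_\tau^{-\omega(1)}$. ∎

### B. Proof of Lemma 2

*Step 1: Reduction to one phase rule.* Put $Q=\lceil\log L\rceil$ and $R=L^{1/4}$. Rounding the phases to multiples of $2\pi/Q$ changes $Xc$ by at most $C\|X_S\|\sqrt K/Q=o_P(\sqrt K)$. So we consider only rounded phases.

For fixed $J$ and $\phi$, Gaussian concentration gives $\Pr_w\{\mathcal D>\mathbb E_w\mathcal D+x\}\le e^{-\ell x^2}$. Take $x^2=K\log(eQ)/\ell=o(K)$ and a union bound over the $Q^K$ phase vectors. It remains to show that $\mathbb E\mathcal D=o(\sqrt K)$ when $\phi=\phi(J)$ maximizes $\mathbb E_w\mathcal D$. This choice is independent of $w$.

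By Lemma 1, $\mathbb E\mathcal D^2\le\mathbb E\|w+Xc\|^2=O(K)$. It therefore suffices to prove $\mathcal D=o_P(\sqrt K)$ for this rule.

*Step 2: Removing the drift.* We have $N(N-1)\cdots(N-K+1)\ge(N/e)^K$. So the sequence $(J_k,\phi_k)_{k\le K}$ has density at most $(eQ)^K$ with respect to independent uniform pairs.

Let $\varrho_k$ be the conditional density of the $k$th pair given the earlier pairs, evaluated at the realized pair. Let $\mathbb E_k$ denote expectation given the earlier pairs. Then $\sum_k\log\varrho_k\le K\log(eQ)$. Also $\mathbb E(\log\varrho_k)_-\le1/e$, because $x\log(1/x)\le1/e$. Hence
$$\mathbb E\,\#\{k:\varrho_k>R\}\le\frac{K(2+\log Q)}{\log R}=o(K). \tag{14}$$

Put $Y_k=c_{J_k}x_{J_k}\mathbf 1\{\varrho_k\le R\}$. The coefficient $c_{J_k}$ is a bounded function of $(k,J_k,\phi_k)$. The truncation therefore gives
$$\sum_k\mathbb E_kY_k=Xa,\qquad \sum_k\mathbb E_k(Y_k\otimes Y_k)=X^{(2)}\tilde a,\qquad \|a\|_\infty,\ \|\tilde a\|_\infty\le CRp .$$
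Choose
$$\Delta=Xa+\sum_{k:\,\varrho_k>R}c_{J_k}x_{J_k}.$$
By (3), $\|Xa\|^2\le CR^2K/L=o(K)$. By (14) and Lemma 1, $\|\Delta\|=o_P(\sqrt K)$.

For each $j$, define
$$U_{jk}=f_j^*Y_k\mathbf 1\{J_k\ne j\},\qquad \xi_j=f_j^*w+\sum_k(U_{jk}-\mathbb E_kU_{jk}).$$
Then $|U_{jk}|\le C\mu$. For $j\notin S$ we have $f_j^*(w+Xc-\Delta)=\xi_j-a_j$, and $\|a\|^2\le CR^2pK=o(K)$. It remains to prove
$$\sum_j(|\xi_j|-t_j)_+^2=o_P(K). \tag{15}$$

*Step 3: The variance.* Put
$$V_j=\sum_k\mathbb E_k|U_{jk}|^2,\qquad Z_j=\sum_k|c_{J_k}|^2|f_j^*x_{J_k}|^2\mathbf 1\{J_k\ne j\}.$$
The variable $Z_j$ does not depend on the phases, and each $J_k$ is marginally uniform. Thus
$$\mathbb EZ_j\le p\sum_g\big(\bar E(t_g^-)+\lambda^2\bar u\big)\|X_g\|^2\sum_{b\in\mathcal B_g}\|f_j^b\|^2 .$$
Use (3), validity, the bound $\alpha\lambda^2\bar u\le\varepsilon/4$, and the identity $\sum_bv_b\|f_j^b\|^2=1/d_j$. They give
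$$\frac{\|f_j\|^2}\ell+\mathbb EZ_j\le\frac{1+\varepsilon/4+o(1)}{\ell d_j}. \tag{16}$$

The Doob martingale of $Z_j$ with respect to $J_1,\dots,J_K$ has increments $O(\mu^2)$. Indeed, exchanging two users changes at most two summands. The difference $V_j-\sum_k|U_{jk}|^2$ is also a sum of martingale differences of size $O(\mu^2)$, and $\sum_k|U_{jk}|^2\le Z_j$. Since $K\mu^4\le M^{-1/3}$, Azuma's inequality shows that the event
$$\mathcal E=\{V_j\le\mathbb EZ_j+L^{-2}\text{ for all }j\}$$
holds w.h.p.

*Step 4: The pseudo-variance.* Put
$$\tilde V_j=\sum_k\mathbb E_kU_{jk}^2,\qquad \mathcal N=\{j:|\tilde V_j|>\varepsilon/(4\ell)\}.$$
Then $\tilde V_j=(f_j\otimes f_j)^*X^{(2)}\tilde a+O(Rp)$, where $Rp=o(1/\ell)$. Also $\|X^{(2)}\tilde a\|^2\le CR^2K^2\nu_2$.

The Gram matrix of the vectors $f_j\otimes f_j$, $j\in\mathcal N$, has norm at most $C(1+|\mathcal N|\mu^2)$. Summing the squared correlations over $\mathcal N$ gives
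$$|\mathcal N|\le CR^2M^2\nu_2\,(1+|\mathcal N|\mu^2).$$
By (2), the second term can be absorbed, and $|\mathcal N|=o(\mu^{-2}L^{-3/2})$. The Welch bound gives $\mu^{-2}\le2M$, so $|\mathcal N|=o(K)$.

*Step 5: The tails.* Let $|\zeta|\le\ell$. The martingale differences $2\Re[\zeta^*(U_{jk}-\mathbb E_kU_{jk})]$ are $O(\ell\mu)=o(1)$. Their conditional variances sum to at most $2|\zeta|^2(V_j+|\tilde V_j|)$. The exponential supermartingale, the independence of $w$, and (16) give
$$\mathbb E\big[e^{2\Re(\zeta^*\xi_j)};\ \mathcal E,\ j\notin\mathcal N\big]\le\exp\frac{(1+\varepsilon)|\zeta|^2}{\ell d_j}. \tag{17}$$

Fix $n_0$ so that $c_0=\cos(\pi/n_0)$ satisfies $(1+\varepsilon)(2c_0-1)\ge1$. Apply (17) in $n_0$ equally spaced directions, with $|\zeta|=\ell\sqrt{d_j}$. This yields
$$\mathbb E\big[e^{2c_0\ell\sqrt{d_j}(|\xi_j|-t_j)};\ \mathcal E,\ j\notin\mathcal N\big]\le n_0e^{-\ell}=n_0p .$$
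Since $x_+^2\le e^{sx}/s^2$ for $s>0$, the indices outside $\mathcal N$ contribute $O_P(K/\ell^2)$ to (15).

Finally, $|\tilde V_j|\le V_j$ for every $j$. The same supermartingale therefore gives $\mathbb E[e^{2\Re(\zeta^*\xi_j)};\mathcal E]\le e^{C|\zeta|^2/\ell}$ without the restriction $j\notin\mathcal N$. Taking $\zeta\in\{\pm\ell,\pm i\ell\}$ and a union bound shows that $\max_j|\xi_j|\le C$ w.h.p. The indices in $\mathcal N$ thus contribute $o(K)$, and (15) follows. ∎

### C. Proof of Lemma 3

*Reduction to one vector.* Let $\mathcal J$ be the set to be counted, and let $a=2\sum_i\epsilon_ia^i$ with independent random signs $\epsilon_i$. For $j\in\mathcal J$, the Paley–Zygmund inequality gives $\Pr\{|(Ha)_j|>1\}\ge3/16$. With probability at least $3/32$, this occurs for at least $3|\mathcal J|/32$ indices. Markov's inequality gives $\Pr\{\|a\|_X^2>64As\}\le1/16<3/32$.

After changing the constants, it is therefore enough to prove
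$$\#\{j\in S:|(Ha)_j|>1\}\le\varepsilon_1s$$
for every single vector $a$ that satisfies the hypotheses.

*The part on $S$.* Work on the event of Lemma 1, with a sufficiently small tolerance. At most $4\|H_S\|^2As\le\varepsilon_1s/2$ indices of $S$ have $|(Ha_S)_j|>1/2$.

*The part outside $S$.* Put $a'=a-a_S$. Then $\|a'\|_1\le As$ and $\|a'\|_X^2\le Cs$, so (3) gives
$$p\|Ha'\|^2=O(s/L). \tag{18}$$
We must show that at most $\varepsilon_1s/2$ indices of $S$ have $|(Ha')_j|>1/2$. There are none if $As\mu\le1/2$, so assume $s>M^{1/3}/(2A)$.

Put $m=\lceil\varepsilon_1s/(32L)\rceil$. The vector $a'$ lies in the convex hull of zero and the coordinate vectors multiplied by $\pm2As$ and $\pm2iAs$. Let $\tilde a$ be the average of $m$ independent points of this finite set, each with mean $a'$. It belongs to a deterministic family $\mathcal U_s$ of size
$$|\mathcal U_s|\le(4N_\tau+1)^m\le e^{\varepsilon_1s/8}.$$
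The fourth moment bound for an average of independent variables, together with (2) and Lemma 1, gives
$$\mathbb E\sum_j\big(p+\mathbf 1\{j\in S\}\big)\,|(H(\tilde a-a'))_j|^4\le\frac{Cs^4}{m^2}\cdot\frac K{M^2}=O(s^2/K)=o(s).$$
Fix an outcome attaining this bound, and let $\mathcal N=\{j:|(H(\tilde a-a'))_j|>1/6\}$. Then $p|\mathcal N|+|\mathcal N\cap S|=o(s)$.

Let $\mathcal J(\tilde a)=\{j:|(H\tilde a)_j|>1/3\}$. This set is contained in $\mathcal N\cup\{j:|(Ha')_j|>1/6\}$, so (18) gives $p|\mathcal J(\tilde a)|=o(s)$. Every index with $|(Ha')_j|>1/2$ lies in $\mathcal N\cup\mathcal J(\tilde a)$.

It remains to bound $|\mathcal J(\tilde a)\cap S|$. Every fixed set of $n$ columns is contained in $S$ with probability at most $p^n$. Put $h=\varepsilon_1s/4$. For a fixed set $\mathcal J$ with $p|\mathcal J|\le h/e^2$,
$$\Pr\{|\mathcal J\cap S|\ge h\}\le(ep|\mathcal J|/h)^{\lceil h\rceil}\le e^{-h}.$$
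Take a union bound over the members of $\mathcal U_s$ that satisfy this size condition, and over $s>M^{1/3}/(2A)$. The total failure probability is at most $\sum_se^{-\varepsilon_1s/8}=o(1)$. Outside this event, the required count is at most $h+o(s)\le\varepsilon_1s/2$. ∎
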